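# STRONG MINIMA AND THE LIMITS OF THE LAGRANGIAN MULTIPLIER RULE IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalitha and Dhingra proved a multiplier rule for nearly cone-convexlike set optimization problems when the value at the solution has a strong minimum, and asked whether this assumption can be relaxed. We determine all values $A$, with $A+K$ different from the whole space, at which the rule holds for every such problem satisfying their constraint qualification. In separable spaces these are exactly the sets with a strong minimum; in some nonseparable spaces there are others. When convexlikeness is imposed on $k$-tuples of image points, we obtain the corresponding characterization and show that the worst loss of accuracy equals a $k$-point covering radius of $A$. For convex problems the worst loss is zero or infinite, and we characterize the values at which the rule is exact.

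**Mathematics Subject Classification.** 49J53, 90C46, 90C29.

**Keywords.** Set optimization, approximate solutions, Lagrangian multiplier rule, strong minimum, convexlike maps.

## 1. Introduction

A Lagrangian multiplier rule says that a solution of a constrained problem also solves an unconstrained problem in which the constraint is priced linearly. For scalar and vector problems, convexity of the joint upper image and a constraint qualification suffice. When whole sets are compared, the known rules for convexlike problems need a further hypothesis at the solution. This paper determines how much of that hypothesis is necessary.

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ be set-valued maps, where $Y$ and $Z$ are ordered by cones $K$ and $C$. We study the problem

$$\text{(P)}\qquad \mathrm{WMin}\ F(x)\quad\text{subject to}\quad x\in M:=\{x\in X: G(x)\cap(-C)\neq\emptyset\}.$$

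In the vector approach, a feasible point is a solution if one element of its image is weakly minimal in $F(M)$. Multiplier rules in this setting are due to Corley [2] and Song [13], and, for approximate solutions, to Rong and Wu [11]. In the set approach of Kuroiwa [7], the images are compared as sets. The complete-lattice approach of Hamel and Löhne [4] has a different solution concept and is not considered here.

For the set approach, Hernández and Rodríguez-Marín [5] proved a multiplier rule for convexlike maps under a separation hypothesis. Lalitha and Dhingra [8] treated approximate solutions $x_\varepsilon$ and nearly convexlike maps, assuming that $F(x_\varepsilon)$ has a strong minimum. In their conclusions they asked whether this assumption can be relaxed. Schrage [12] observed that the hypotheses of both papers force the point to be a solution in the vector sense, and derived both rules from a rule for vector solutions. These rules therefore do not cover solutions that are solutions only in the set sense.

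Our aim is to find the weakest condition on the set $A=F(x_\varepsilon)$ that guarantees a multiplier. We exclude the trivial case $A+K=Y$. As in [8], we assume that both cones have interior points and that a constraint qualification holds. We obtain the following results.

1. For nearly convexlike problems and separable $Y$, the rule holds at $A$ for all problems if and only if $A$ has a strong minimum. If $Y$ is complete in its order-unit norm, this equivalence is valid exactly when $K$ has a strictly positive functional (Cor. 4.3).
2. Suppose that $x\mapsto F(x)^k\times G(x)$ is nearly convexlike. Then the worst increase of $\varepsilon$ in passing to the Lagrangian problem is a covering radius $r_k(A)$ (Thms. 3.2 and 3.3). For separable $Y$, no increase is needed if and only if $A\subseteq\{c_1,\dots,c_k\}+K$ for some $c_j\in\operatorname{conv}A$ (Thm. 4.2).
3. For convex problems there are three possibilities, decided by the support function of $A$. The rule is exact, or it needs an arbitrarily small increase of $\varepsilon$, or no increase suffices (Thm. 5.1). All three occur for closed convex sets in the plane.

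Each counterexample has a single real-valued constraint and a Slater point, and it excludes every positive linear multiplier.

Section 2 fixes the notation. Section 3 gives the multiplier rule of order $k$ and the matching lower bound. Section 4 characterizes the values at which this rule is exact, and Section 5 deals with convex problems.

## 2. Preliminaries

Let $Y\ne\{0\}$ and $Z$ be real Hausdorff topological vector spaces. Let $K\subseteq Y$ and $C\subseteq Z$ be closed convex pointed cones with nonempty interiors and dual cones $K^+$ and $C^+$. We fix $Y$, $K$, a point $e\in\operatorname{int}K$ and a number $\varepsilon\ge0$. The data $X,Z,C,F,G$ may vary, and $F$ and $G$ always have nonempty values.

The set $\Omega:=\{\varphi\in K^+:\varphi(e)=1\}$ is weak\* compact by the Banach–Alaoglu theorem. We have $y\in K$ if and only if $\varphi(y)\geq 0$ for all $\varphi\in\Omega$. The *order-unit norm* $\|y\|:=\max_{\varphi\in\Omega}|\varphi(y)|$ is continuous on $Y$, and its unit ball is $(e-K)\cap(K-e)$.

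For a nonempty set $A\subseteq Y$ and $\varphi\in K^+$ put

$$\sigma_A(\varphi):=\inf_{a\in A}\varphi(a),\qquad D_A:=\{\varphi\in\Omega:\sigma_A(\varphi)>-\infty\}.$$

The set $A$ is *proper* if $A+K\ne Y$, and *$K$-bounded* if $A\subseteq b+K$ for some $b\in Y$. If such a point $b$ belongs to $A$, it is a *strong minimum* of $A$. We use the separation theorem in the following form.

**(S)** If $V\subseteq Y$ is nonempty, open and convex, $V+K\subseteq V$ and $y\notin V$, then $\varphi(y)\le\sigma_V(\varphi)$ for some $\varphi\in\Omega$.

We write $A<^lB$ if $B\subseteq A+\operatorname{int}K$. Following [8], a point $x_\varepsilon\in M$ is an *$\varepsilon$-$l$-weak minimal solution* of (P) if, for every $x\in M$,

$$F(x)+\varepsilon e<^lF(x_\varepsilon)\ \Longrightarrow\ F(x_\varepsilon)<^lF(x)+\varepsilon e.\tag{2.1}$$

Let $\mathscr L_+(Z,Y)$ be the set of continuous linear maps $T:Z\to Y$ with $T(C)\subseteq K$. For such a map consider

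$$(\mathrm{UP})_T\qquad \mathrm{WMin}\ L(x,T):=F(x)+T(G(x))\quad\text{subject to}\quad x\in X,$$

whose approximate solutions are defined as in (2.1). Problem (P) satisfies *CQ* if each $\psi\in C^+\setminus\{0\}$ is negative at some point of $G(X)$.

A map $H$ into a space ordered by a cone $P$ is *nearly $P$-convexlike* if $\operatorname{cl}(H(X)+P)$ is convex. We need the following part of the theorem of the alternative.

**Lemma 2.1** ([13]; see [8, Lem. 2.1]). *Let $P$ be a closed convex pointed cone with nonempty interior and let $H$ be nearly $P$-convexlike. If $H(X)\cap(-\operatorname{int}P)=\emptyset$, then some element of $P^+\setminus\{0\}$ is nonnegative on $H(X)$.*

**Definition 2.2.** The pair $(F,G)$ is *nearly convexlike of order $k$* if the set

$$Q_k:=\bigcup_{x\in X}\big(F(x)+K\big)^k\times\big(G(x)+C\big)\subseteq Y^k\times Z$$

has convex closure. We denote by $\mathcal N_k$ the class of problems that have this property and satisfy CQ.

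Thus $\mathcal N_1$ is the class studied in [8]. Problem (P) is *convex* if $X$ is a convex subset of a vector space,

$$\lambda F(x)+(1-\lambda)F(x')\subseteq F(\lambda x+(1-\lambda)x')+K\qquad(x,x'\in X,\ 0<\lambda<1),$$

and the same holds for $G$ and $C$. We denote by $\mathcal C$ the class of convex problems satisfying CQ. The definitions give $\mathcal C\subseteq\mathcal N_{k+1}\subseteq\mathcal N_k$.

**Definition 2.3.** Let $\delta\geq0$. The multiplier rule *holds at $A$ with loss $\delta$* in a class of problems if, for every problem in the class and every $\varepsilon$-$l$-weak minimal solution $x_\varepsilon$ with $F(x_\varepsilon)=A$, there is $T\in\mathscr L_+(Z,Y)$ such that $x_\varepsilon$ is an $(\varepsilon+\delta)$-$l$-weak minimal solution of $(\mathrm{UP})_T$. The rule is *exact* at $A$ if it holds with loss $0$.

If $A+K=Y$, then $A<^lB$ for every $B$, so $T=0$ is always a multiplier. We therefore consider only proper sets.

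**Lemma 2.4.** *Let $A=F(x_\varepsilon)$ be proper.*

(i) *If $q\in\operatorname{int}K$, then $A-q<^lA$ and $A-q\not\subseteq A+K$.*

(ii) *If $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution of* (P), *then $A\not\subseteq F(x)+(\varepsilon+\eta)e+K$ for all $x\in M$ and $\eta>0$.*

(iii) *The implication* (2.1) *holds at every $x$ with $F(x)=A$.*

*Proof.* (i) The first assertion is clear. If $A-q\subseteq A+K$, then $A-nq+K\subseteq A+K$ for all $n$, and so $A+K=Y$.

(ii) Such an inclusion and (2.1) would give $F(x)+\varepsilon e\subseteq A+K$. Hence $A-\eta e\subseteq A+K$, contrary to (i).

(iii) For $\varepsilon=0$ the two sides of (2.1) coincide. For $\varepsilon>0$ the left side is false by (i). □

All our multipliers come from the next lemma.

**Lemma 2.5.** *Let $x_\varepsilon\in M$, $A=F(x_\varepsilon)$, $\tau\ge0$, $\psi\in C^+$ and $T=\psi(\cdot)e$. Suppose that*

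$$A\not\subseteq L(x,T)+\tau e+\operatorname{int}K\qquad\text{for every }x\in X.\tag{2.2}$$

*Then $L(x,T)+\tau e\not<^lL(x_\varepsilon,T')$ for all $x\in X$ and $T'\in\mathscr L_+(Z,Y)$. In particular, $x_\varepsilon$ is a $\tau$-$l$-weak minimal solution of $(\mathrm{UP})_T$. Moreover, $\psi\ge-\tau$ on $G(x_\varepsilon)$.*

*Proof.* Since $G(x_\varepsilon)$ meets $-C$, we have $A\subseteq L(x_\varepsilon,T')+K$. With (2.2) this gives the first assertion. If $\psi(z)<-\tau$ for some $z\in G(x_\varepsilon)$, then (2.2) fails at $x=x_\varepsilon$. □

**Remark 2.6.** Taking first $T'=T$ and then $x=x_\varepsilon$ shows that $(x_\varepsilon,T)$ is a $\tau$-$l$-weak saddle point in the sense of [8, Def. 5.1]. Also, $-T(G(x_\varepsilon)\cap(-C))\subseteq[0,\tau]e$, which implies the slackness condition (3.3) of [8] with tolerance $\tau$. Hence our characterizations remain true if either requirement, with $\tau=\varepsilon+\delta$, is added to Definition 2.3.

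## 3. Lagrangian multiplier rule of order $k$

We first state the rule of Lalitha and Dhingra in our terminology.

**Theorem 3.1** ([8, Thm. 3.2]). *If $A$ has a strong minimum, then the multiplier rule is exact at $A$ in $\mathcal N_1$.*

In this section and the next we treat two cases together. Let $c=(c_1,\dots,c_k)\in Y^k$.

- In the *general case* we put $\langle c\rangle:=\{c_1,\dots,c_k\}$.
- In the *convex-valued case* we put $\langle c\rangle:=\operatorname{conv}\{c_1,\dots,c_k\}$. We then assume that $A+K$ is convex, and we restrict $\mathcal N_k$ to problems in which every set $F(x)+K$ is convex.

In both cases define

$$r_k(A):=\inf\{t\ge0: A+te\subseteq\langle c\rangle+K\text{ for some }c\in(\operatorname{conv}A)^k\}.$$

This number is finite exactly when $A$ is $K$-bounded. It is an additive analogue of the accuracy of the approximate Pareto sets of [9] and the approximate convex Pareto sets of [3]. If $t$ and $c$ are as in the definition, then

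$$\sigma_A(\varphi)\le\min_j\varphi(c_j)\le\sigma_A(\varphi)+t\varphi(e)\qquad(\varphi\in K^+).\tag{3.1}$$

In particular, if $r_k(A)=0$, then $\sigma_A$ is finite and weak\* continuous on $\{\varphi\in K^+:\varphi(e)\le2\}$, being a uniform limit of continuous functions.

The following proof separates in $Y^k\times Z$. For $k=1$, the idea of separating lower bounds of $A$ from the image set appears in [5] and [12, Lem. 4.10].

**Theorem 3.2.** *Let $A$ be proper.*

(i) *The multiplier rule holds at $A$ in $\mathcal N_k$ with every loss $\delta>r_k(A)$.*

(ii) *It is exact if $r_k(A)=0$ and every $\varphi\in\Omega$ attains its infimum on $A$.*

*Proof.* Let $x_\varepsilon$ be an $\varepsilon$-$l$-weak minimal solution of a problem in $\mathcal N_k$, with $F(x_\varepsilon)=A$. Let $t>r_k(A)$ and choose $c\in(\operatorname{conv}A)^k$ with $A+te\subseteq\langle c\rangle+K$. The map

$$H(x):=\prod_{j=1}^k\big(F(x)+(\varepsilon+t)e-c_j\big)\times G(x)$$

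is nearly $(K^k\times C)$-convexlike.

Suppose that $H(x)$ meets $-\operatorname{int}(K^k\times C)$. Then $x\in M$, and there is $\eta>0$ with $c_j\in F(x)+(\varepsilon+t+\eta)e+K$ for all $j$. In both cases it follows that

$$A\subseteq\langle c\rangle-te+K\subseteq F(x)+(\varepsilon+\eta)e+K,$$

contrary to Lemma 2.4(ii).

Lemma 2.1 therefore applies. Since $\varphi(c_j)\geq\sigma_A(\varphi)$ for $\varphi\in K^+$, it gives a nonzero $(\varphi_1,\dots,\varphi_k,\psi)\in(K^+)^k\times C^+$ such that

$$\sum_j\varphi_j(y_j)+\psi(z)\ \ge\ \sum_j\sigma_A(\varphi_j)-(\varepsilon+t)\sum_j\varphi_j(e)\tag{3.2}$$

for all $x\in X$, $y_1,\dots,y_k\in F(x)$ and $z\in G(x)$.

For (i), fix $t\in(r_k(A),\delta)$. For (ii), put $\delta=0$; we show that (3.2) can then be obtained with $t=0$. Fix $\bar e\in\operatorname{int}C$ and normalize the tuples obtained for $t=1/n$ by $\sum_j\varphi_j(e)+\psi(\bar e)=1$. By the Banach–Alaoglu theorem they have a weak\* cluster point with the same normalization. By the continuity of $\sigma_A$, this cluster point satisfies (3.2) with $t=0$.

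In either situation the $\varphi_j$ are not all zero, as otherwise (3.2) contradicts CQ. Rescale so that $\sum_j\varphi_j(e)=1$, and put $T=\psi(\cdot)e$.

Suppose that (2.2) fails at some $x$ for $\tau=\varepsilon+\delta$. For any $a_1,\dots,a_k\in A$ there are then $y_j\in F(x)$ and $z_j\in G(x)$ with

$$a_j\in y_j+(\psi(z_j)+\varepsilon+\delta)e+\operatorname{int}K.$$

Let $z$ be one of the $z_j$ at which $\psi$ is least. By (3.2),

$$\sum_j\varphi_j(a_j)>\sum_j\varphi_j(y_j)+\psi(z)+\varepsilon+\delta\ge\sum_j\sigma_A(\varphi_j)+\delta-t.$$

In (i) we have $\delta>t$, and taking the infimum over the $a_j$ gives a contradiction. In (ii) we have $\delta=t=0$, and taking $a_j$ to minimize $\varphi_j$ gives a contradiction. Thus (2.2) holds, and Lemma 2.5 applies. □

We next show that the threshold $r_k(A)$ cannot be lowered for any set $A$.

**Theorem 3.3.** *Let $A$ be proper and $0\le\delta<r_k(A)$. Then the multiplier rule with loss $\delta$ fails at $A$ in $\mathcal N_k$.*

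*The counterexample has $Z=\mathbb R$, $C=\mathbb R_+$, a convex set $Q_k$, and a single-valued map $G$ with three values. If $Y$ is finite-dimensional and $A$ is compact, then $X$ is a compact metric space, $F$ is compact-valued and Hausdorff continuous, and $G$ is continuous.*

*Proof.* Suppose first that $A$ is $K$-bounded. Choose $\rho\in(\delta,r_k(A))$ and put

$$N:=\frac{2\rho}{\rho-\delta},\qquad W:=\{w\in K:\|w\|=2\rho\}.$$

Let $X$ be the disjoint union of $\{x_\varepsilon,\bar x\}$, $W$ and $(\operatorname{conv}A)^k$, and define $F$ and $G$ as follows.

| $x$ | $F(x)$ | $G(x)$ |
|---|---|---|
| $x_\varepsilon$ | $A$ | $\{0\}$ |
| $\bar x$ | $A-(\varepsilon+\rho)e$ | $\{1\}$ |
| $w\in W$ | $A+w-(\varepsilon+\rho)e$ | $\{-N\}$ |
| $c\in(\operatorname{conv}A)^k$ | $\langle c\rangle-(\varepsilon+\rho)e$ | $\{-N\}$ |

Every value of $F$ lies in $B:=\operatorname{conv}A-(\varepsilon+\rho)e+K$. The last row then shows that $Q_k=B^k\times[-N,\infty)$, which is convex. CQ holds, so the problem belongs to $\mathcal N_k$. The compactness and continuity assertions follow from the table.

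We check that $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution. The relation $F(c)+\varepsilon e<^lA$ would give $r_k(A)\le\rho$. For $w\in W$ choose $\varphi\in\Omega$ with $\varphi(w)=2\rho$. The relation $F(w)+\varepsilon e<^lA$ would give $\sigma_A(\varphi)\ge\sigma_A(\varphi)+\rho$, although $\sigma_A(\varphi)$ is finite. The only other feasible point is $x_\varepsilon$, which is covered by Lemma 2.4(iii).

Now let $T\in\mathscr L_+(\mathbb R,Y)$ and $b:=T(1)\in K$. Then $L(x_\varepsilon,T)=A$. If $\|b\|<\rho-\delta$, we use

$$L(\bar x,T)+(\varepsilon+\delta)e=A-\big[(\rho-\delta)e-b\big].$$

If $\|b\|\geq\rho-\delta$, then $w:=2\rho b/\|b\|\in W$ satisfies $Nb-w\in K$, and we use

$$L(w,T)+(\varepsilon+\delta)e=A-\big[(\rho-\delta)e+Nb-w\big].$$

In each case the bracket lies in $\operatorname{int}K$. By Lemma 2.4(i), $x_\varepsilon$ is not an $(\varepsilon+\delta)$-$l$-weak minimal solution of $(\mathrm{UP})_T$.

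If $A$ is not $K$-bounded, let $X$ be the disjoint union of $\{x_\varepsilon,\bar x\}$ and $Y^k$. Let $(F,G)$ take the values $(A,\{0\})$ at $x_\varepsilon$, $(Y,\{1\})$ at $\bar x$, and $(\langle c\rangle,\{-1\})$ at $c\in Y^k$. Then $Q_k=Y^k\times[-1,\infty)$ and CQ holds. Each $\langle c\rangle$ is $K$-bounded, so $\langle c\rangle+\varepsilon e\not<^lA$, and $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution. For every $T$ we have $L(\bar x,T)+(\varepsilon+\delta)e=Y<^lA$, whereas $A\not<^lY$. □

In finite dimensions the two theorems give the rate at which the loss decreases with $k$.

**Corollary 3.4.** *Let $Y=\mathbb R^m$ with $m\ge2$. The supremum of the worst loss $r_k(A)$ over sets $A$ in the unit ball has order $k^{-1/(m-1)}$ in the general case and $k^{-2/(m-1)}$ in the convex-valued case. The implied constants depend only on $K$ and $e$.*

*Proof.* Put $d=m-1$ and let $|\cdot|$ be the Euclidean norm. Since $K^+$ has interior points, there are linear coordinates $y=(y_0,y')\in\mathbb R\times\mathbb R^d$ in which $e=(1,0)$ and $\varphi_u(y):=y_0+u\cdot y'$ belongs to $\Omega$ for $|u|\le1$. As $r_k(\lambda A)=\lambda r_k(A)$ for $\lambda>0$, any fixed bounded set may be used for a lower bound.

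*General case.* Cover the projection of $A$ to $\mathbb R^d$ by at most $k$ cubes of side $O(k^{-1/d})$. Among the points of $A$ above each cube, if there are any, choose one whose coordinate $y_0$ is within $k^{-1/d}$ of the infimum. These points show that $r_k(A)=O(k^{-1/d})$.

For the lower bound let $A=\{(0,y'):|y'|\le1\}$. If $a,c_j\in A$ and $a+te-c_j\in K$, then $|a'-c_j'|\le t$. Comparing volumes gives $k\,r_k(A)^d\ge1$.

*Convex-valued case.* By [1], a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^m$ is within Hausdorff distance $O(k^{-2/d})$ of the convex hull of $k$ points. Apply this to $\operatorname{cl}\operatorname{conv}A$, after scaling, and move each point by $O(k^{-2/d})$ into $\operatorname{conv}A$. This gives the upper bound.

For the lower bound let $A=\operatorname{conv}\{(|p|^2,p):|p|\le1/2\}$, and suppose that $A+te\subseteq\langle c\rangle+K$ with $c\in A^k$. Every $y\in A$ satisfies $y_0\ge|y'|^2$. Applying $\varphi_{-2p}$ to $(|p|^2,p)+te$ therefore gives $\min_j|c_j'-p|^2\le t$ whenever $|p|\le1/2$. Hence $kt^{d/2}\ge2^{-d}$. □

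Unlike the rules in [5, 8, 12], Theorem 3.2(ii) applies to some points that are not solutions in the vector sense.

**Example 3.5.** Let $K=\mathbb R^2_+$, $C=\mathbb R_+$, $e=(1,1)$ and $\varepsilon=0$. Let $S$ be the segment joining $(1,0)$ and $(0,1)$. On $X=\{(p,z)\in\mathbb R^2\times\mathbb R:p_1+p_2\le0\}$ put

$$F(p,z)=p-2(p_1+p_2)S-ze,\qquad G(p,z)=\{z\}.$$

This problem is convex and satisfies CQ. The minima of $y_1$, $y_2$ and $y_1+y_2$ on $F(p,z)$ add up to $-4z$. Hence $x_0=(-e,0)$ is an $l$-weak minimal solution. Its value is a segment, so the convex-valued case of Theorem 3.2(ii) applies with $k=2$. However, every $y\in F(x_0)$ is strictly dominated by the feasible value $F(y-e,0)=\{y-e\}$.

## 4. Exact multiplier rule

The equality $r_k(A)=0$ does not by itself make the rule exact. The remaining obstruction is the failure of the following condition.

**(R)** For every sequence $(\varphi_n)$ in $D_A$ there is $a\in A$ with $\liminf_n\big(\varphi_n(a)-\sigma_A(\varphi_n)\big)=0$.

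For constant sequences, (R) says that every $\varphi\in D_A$ attains its infimum on $A$.

**Theorem 4.1.** *Let $A$ be a proper set that does not satisfy* (R). *Then the exact rule fails at $A$ for a problem that has one real-valued constraint and belongs to $\mathcal N_k$ for every $k$. If $A+K$ is convex, this problem belongs to $\mathcal C$.*

*Proof.* Choose $\varphi_n\in D_A$ such that, with $\sigma_n:=\sigma_A(\varphi_n)$,

$$\liminf_n(\varphi_n(a)-\sigma_n)>0\qquad\text{for all }a\in A.$$

Let $\varphi\in\Omega$ be a weak\* cluster point of $(\varphi_n)$. For $u\ge0$ put

$$V_u:=\{y\in\operatorname{cl}\operatorname{conv}(A+K)-ue:\ \varphi_n(y)\ge\sigma_n-u/n\text{ for all }n\}.$$

These sets are closed and increase with $u$. They satisfy $A\subseteq V_u=V_u+K\neq Y$, and $\{(u,y):y\in V_u\}$ is convex. If $u>0$ and $a\in A$, then $\inf_n(\varphi_n(a)-\sigma_n+u/n)>0$, so $a-\eta e\in V_u$ for small $\eta>0$. Thus

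$$A\subseteq V_u+\operatorname{int}K\qquad(u>0).\tag{4.1}$$

Define

$$X:=\{x=(u,v,w,s)\in\mathbb R\times\mathbb R\times\ker\varphi\times\mathbb R_+:\ \|w\|^2\le u\},$$

$$p(x):=w+(v^2+s-\varepsilon)e,\qquad G(x):=\{u+v\},\qquad F(x):=\begin{cases}V_u+p(x),&u>0,\\ A+p(x),&u=0,\end{cases}$$

with $C=\mathbb R_+$. The point $(0,-1,0,0)$ shows that CQ holds.

The map $\hat F(x):=V_u+p(x)$ and the map $G$ define a convex problem. We have $F(x)\subseteq\hat F(x)$, with equality for $u>0$, and $\hat F(0,v,0,s)\subseteq F(u,v,0,s)$ for all $u>0$. Letting $u\downarrow0$ shows that the sets $Q_k$ of $(F,G)$ and $(\hat F,G)$ have the same closure. So $(F,G)$ is nearly convexlike of every order.

If $A+K$ is convex, then the problem itself is convex. Indeed, the required inclusion is inherited from $\hat F$ when the convex combination has $u>0$. Otherwise both points have $u=0$, and it follows from the convexity of $A+K$ and of $v\mapsto v^2$.

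Put $x_\varepsilon:=(0,0,0,\varepsilon)$, so that $F(x_\varepsilon)=A$ and $G(x_\varepsilon)=\{0\}$. Suppose that $x\in M$ and $F(x)+\varepsilon e<^lA$. Applying $\varphi_n$ gives

$$\sigma_n\ge\sigma_n-u/n+\varphi_n(w)+v^2+s.$$

A subsequence of $(\varphi_n(w))$ tends to $\varphi(w)=0$, so $v=s=0$. Feasibility then forces $u=0$ and $w=0$. Hence $F(x)+\varepsilon e=A$, and (2.1) holds. Thus $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution.

Let $T\in\mathscr L_+(\mathbb R,Y)$ and write $T(1)=\alpha e+b$, where $\alpha=\varphi(T(1))\ge0$ and $b\in\ker\varphi$. For $\gamma>0$ put

$$(z,u):=\begin{cases}(\gamma,\ \gamma),&\alpha=0,\\ \big(-\gamma,\ (1+\|b\|^2)\gamma^2\big),&\alpha>0,\end{cases}\qquad v:=z-u,\qquad x:=(u,v,-zb,0).$$

For small $\gamma$ we have $x\in X$ and $v^2+\alpha z\le0$. Since $G(x)=\{z\}$,

$$B:=L(x,T)+\varepsilon e=V_u+(v^2+\alpha z)e.$$

By (4.1), $B<^lA=L(x_\varepsilon,T)$. If also $A<^lB$, then $B\subseteq B+\operatorname{int}K\subseteq B$. The nonempty closed set $B\neq Y$ would then be open, which is impossible. So $x_\varepsilon$ is not an $\varepsilon$-$l$-weak minimal solution of $(\mathrm{UP})_T$. □

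We call $Y$ *countably separated* if some sequence in $\Omega$ separates the points of $Y$. Every separable $Y$ has this property: take $\chi_n\in\Omega$ with $|\chi_n(y_n)|=\|y_n\|$ for a dense sequence $(y_n)$. The spaces $\ell^\infty$ and $L^\infty[0,1]$ with their usual cones also have it.

**Theorem 4.2.** *Let $A$ be proper. In either the general or the convex-valued case, consider the following statements.*

(a) *The multiplier rule is exact at $A$ in $\mathcal N_k$.*

(b) *$r_k(A)=0$, and every $\varphi\in\Omega$ attains its infimum on $A$.*

(c) *$A\subseteq\langle c\rangle+K$ for some $c\in(\operatorname{conv}A)^k$.*

*Then* (a) *and* (b) *are equivalent, and* (c) *implies both. If $Y$ is countably separated, all three are equivalent.*

*Proof.* Theorem 3.2(ii) shows that (b) implies (a). If (a) holds, then $r_k(A)=0$ by Theorem 3.3, and so $D_A=\Omega$. Theorem 4.1 gives (R), and (b) follows.

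If (c) holds, then $r_k(A)=0$ and $\sigma_A(\varphi)=\min_j\varphi(c_j)$ by (3.1). Each $c_j$ is a convex combination of points of $A$, so the infimum is attained on $A$. Hence (b) holds.

Now assume (b), and let $(\chi_n)_{n\geq1}\subseteq\Omega$ separate points. Choose $c^n\in(\operatorname{conv}A)^k$ with

$$A+e/n\subseteq\langle c^n\rangle+K.\tag{4.2}$$

Let $E$ be the set of points that are the unique minimizer on $A$ of some $\varphi\in K^+$.

*Step 1: $E$ has at most $k$ points.* Suppose that distinct points $a_0,\dots,a_k$ are the unique minimizers of $\varphi_0,\dots,\varphi_k$. For each $n$, two of these $k+1$ functionals are minimized on $\{c_1^n,\dots,c_k^n\}$ at a common point. Some pair $i\ne j$ occurs for infinitely many $n$, and then (3.1) gives

$$\sigma_A(\varphi_i+\varphi_j)\le\sigma_A(\varphi_i)+\sigma_A(\varphi_j).$$

By (b), $\varphi_i+\varphi_j$ has a minimizer on $A$. This point minimizes both $\varphi_i$ and $\varphi_j$, so $a_i=a_j$, a contradiction.

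*Step 2: $E\ne\emptyset$ and $\sigma_A=\sigma_E$ on $\Omega$.* Fix $\varphi\in\Omega$ and $\eta\in(0,1/2)$. For $s$ in the open unit ball of $\ell^1$ put

$$\varphi_s:=\varphi+\eta\sum_{n\ge1}2^{-n}(1+s_n)\chi_n.$$

Then $\varphi_s\in K^+$ and $|\varphi_s(y)-\varphi(y)|\le2\eta\|y\|$. The function $f(s):=\sigma_A(\varphi_s)$ is concave, and it is continuous by (3.1).

Mazur's theorem [10, Thm. 1.20] states that a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set. Choose a point $s$ where $f$ is Gâteaux differentiable, and let $a\in A$ minimize $\varphi_s$. The affine function $s'\mapsto\varphi_{s'}(a)$ majorizes $f$ and agrees with it at $s$. Therefore

$$\eta2^{-n}\chi_n(a)=\frac{\partial f}{\partial s_n}(s)\qquad\text{for all }n.$$

These equations determine $a$. Hence $a\in E$ and $\sigma_A(\varphi_s)=\sigma_E(\varphi_s)$. Let $\eta\to0$. Since $\sigma_A$ is continuous and $E$ is finite, we obtain $\sigma_A(\varphi)=\sigma_E(\varphi)$.

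*Step 3.* By Step 2 and (S), $A+\eta e\subseteq\operatorname{conv}E+\operatorname{int}K$ for every $\eta>0$. As $\operatorname{conv}E$ is compact, the convex set $\operatorname{conv}E+K$ is closed, and so it contains $\operatorname{conv}A$.

We may thus replace each $c_j^n$ by a point of $(\operatorname{conv}E)\cap(c_j^n-K)$, which preserves (4.2). Along a subsequence, $c^n$ then converges to some $c\in(\operatorname{conv}E)^k\subseteq(\operatorname{conv}A)^k$. For each $a\in A$, pass to the limit in (4.2) along a further subsequence on which the coefficients of the $c^n_j$ converge. Since $K$ is closed, $a\in\langle c\rangle+K$. This proves (c). □

In the convex-valued case, (c) says that $A+K$ is the sum of $K$ and a polytope with at most $k$ vertices. For $k=1$ we obtain the answer to the question in [8].

**Corollary 4.3.**

(i) *Let $Y$ be countably separated, for instance separable. The multiplier rule is exact at a proper set $A$ in $\mathcal N_1$ if and only if $A$ has a strong minimum.*

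(ii) *Let $Y$ be complete in the order-unit norm. The equivalence in* (i) *holds for all proper sets $A$ if and only if some $\varphi\in K^+$ is positive on $K\setminus\{0\}$.*

*Proof.* (i) Suppose that $A\subseteq c+K$, where $c=\sum_i\lambda_ia_i$ is a convex combination of points of $A$ with all $\lambda_i>0$. Then $\sum_i\lambda_i(a_i-c)=0$ and $a_i-c\in K$. Since $K$ is pointed, $a_i=c$. So for $k=1$, statement (c) of Theorem 4.2 means that $A$ has a strong minimum.

(ii) Suppose that such a $\varphi$ exists and that the rule is exact at $A$. Then (b) holds. By (3.1), the points $c^n$ in (4.2) form a Cauchy sequence. Their limit $c$ satisfies $\chi(c)=\sigma_A(\chi)$ for all $\chi\in\Omega$, so $A\subseteq c+K$. A minimizer $a$ of $\varphi$ on $A$ satisfies $\varphi(a-c)=0$. Hence $c=a$ is a strong minimum. The reverse implication is Theorem 3.1.

If no such $\varphi$ exists, let $A=K\setminus\{0\}$. The points $te$ with $t>0$ show that $r_1(A)=0$. Every element of $\Omega$ vanishes somewhere on $A$, so (b) holds. But $A$ has no strong minimum, since $a/2\notin a+K$ for $a\in A$. □

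**Example 4.4.** Let $I$ have at least two elements, and let $Y=\ell^\infty(I)$ with its usual cone and $e\equiv1$. Let $A=\{e_i:i\in I\}$ be the set of unit vectors. This set is closed and bounded and has no strong minimum. We have $A+te\subseteq c+K$ exactly when all coordinates of $c$ are at most $t$. In the class $\mathcal N_1$ the outcome depends on the cardinality of $I$.

- If $I$ has $m$ elements, the worst loss is $r_1(A)=1/m$.
- If $I=\mathbb N$, then $r_1(A)=0$, but $y\mapsto\sum_{i\geq1}2^{-i}y_i$ has no minimizer on $A$. The rule holds with every positive loss and is not exact.
- If $I$ is uncountable, then $r_1(A)=0$. Every $\varphi\in\Omega$ vanishes at some $e_i$, because $\sum_i\varphi(e_i)\le1$. The rule is exact.

**Remark 4.5.** Corollary 4.3 concerns hypotheses on the value $F(x_\varepsilon)$ alone. A particular problem may have a multiplier for other reasons, as in [8, Rem. 3.6] and [12, Thm. 4.6].

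## 5. Convex problems

We now turn to the class $\mathcal C$. The positive assertions below follow from a standard separation argument, applied to a scalarization of the type used in [6]. The main point is that the conditions are also necessary.

**Theorem 5.1.** *Let $A$ be proper and $A+K$ convex. In the class $\mathcal C$ the following assertions hold.*

(i) *If $\sigma_A$ is unbounded below on $D_A$, the multiplier rule fails at $A$ with every loss $\delta\ge0$.*

(ii) *If $\sigma_A$ is bounded below on $D_A$, the rule holds at $A$ with every loss $\delta>0$, and the multiplier can be chosen independently of $\delta$.*

(iii) *The rule is exact at $A$ if and only if $A$ satisfies* (R).

*Proof.* (i) Let $C=\mathbb R_+$ and

$$X:=\{(\lambda,\theta,u,s)\in\mathbb R^4:\ 0\le\lambda\le\tfrac12,\ u\ge0,\ s\ge0,\ \theta^2\le us\},$$

$$F(x):=(1-\lambda)A-\theta e,\qquad G(x):=\{u-\lambda\}.$$

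This problem is convex, and the point $(\frac12,0,0,0)$ shows that CQ holds. Let $x_\varepsilon$ be the origin.

A feasible point with $\lambda=0$ has $u=\theta=0$ and value $A$. If $\lambda>0$, the relation $F(x)+\varepsilon e<^lA$ would give $\lambda\sigma_A\ge\varepsilon-\theta$ on $D_A$, contrary to the hypothesis. By Lemma 2.4(iii), $x_\varepsilon$ is an $\varepsilon$-$l$-weak minimal solution.

For any $T$ and $\delta$ we have $L(x_\varepsilon,T)=A$, and the point $x=(0,\theta,1,\theta^2)$ satisfies

$$L(x,T)+(\varepsilon+\delta)e=A-\big[(\theta-\varepsilon-\delta)e-T(1)\big].$$

For large $\theta$ the bracket lies in $\operatorname{int}K$, and Lemma 2.4(i) shows that the rule fails.

(ii) Let $\sigma_A\ge-\beta$ on $D_A$. Let $x_\varepsilon$ be an $\varepsilon$-$l$-weak minimal solution of a problem in $\mathcal C$, with $F(x_\varepsilon)=A$, and fix $z_0\in G(x_\varepsilon)\cap(-C)$. The set

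$$\Lambda:=\{(t,z)\in\mathbb R\times Z:\ A+te\subseteq F(x)+\varepsilon e+K\text{ and }z\in G(x)+C\text{ for some }x\in X\}$$

is convex and contains $(\varepsilon,z_0)$. By Lemma 2.4(ii) it does not meet $-\operatorname{int}(\mathbb R_+\times C)$. Lemma 2.1 gives a nonzero $(\mu,\psi)\in\mathbb R_+\times C^+$ with

$$\mu t+\psi(z)\ge0\qquad\text{for all }(t,z)\in\Lambda.\tag{5.1}$$

We claim that for each $x\in X$ there is $t_x\in\mathbb R$ such that

$$\big(t_x,\tfrac12(z+z_0)\big)\in\Lambda\qquad\text{for all }z\in G(x).\tag{5.2}$$

Fix $y\in F(x)$. If $a\in A$ and $a+te\notin\frac12(A+y)+\operatorname{int}K$, then (S) gives $\varphi\in\Omega$ with

$$\varphi(a)+t\le\tfrac12\big(\sigma_A(\varphi)+\varphi(y)\big).$$

Hence $\varphi\in D_A$ and $t\le\frac12(\beta+\|y\|)$. For every larger $t$ we therefore have

$$A+te\subseteq\tfrac12(A+y)+K\subseteq F\big(\tfrac12(x+x_\varepsilon)\big)+K.$$

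Together with the convexity of $G$, this proves (5.2) with $t_x=t+\varepsilon$.

If $\mu=0$, then (5.1) and (5.2) give $\psi\ge-\psi(z_0)\ge0$ on $G(X)$, contrary to CQ. So we may take $\mu=1$. The same two relations show that $g(x):=\inf\psi(G(x))$ is finite for every $x$. With $T=\psi(\cdot)e$ we then have

$$A\not\subseteq L(x,T)+(\varepsilon+\delta)e+K\qquad(x\in X,\ \delta>0).\tag{5.3}$$

Indeed, such an inclusion would give $(-g(x)-\delta,z)\in\Lambda$ for all $z\in G(x)$. By (5.1) this means $\psi\ge g(x)+\delta$ on $G(x)$, which is impossible. Assertion (ii) now follows from Lemma 2.5.

(iii) Necessity follows from Theorem 4.1. Conversely, assume (R). A sequence in $D_A$ with $\sigma_A(\varphi_n)\to-\infty$ would violate (R). So the proof of (ii) provides $T=\psi(\cdot)e$ satisfying (5.3).

Suppose that $A\subseteq V:=L(x,T)+\varepsilon e+\operatorname{int}K$ for some $x$. The set $V$ is open and convex. By (5.3) there are $a_n\in A$ with $a_n-e/n\notin V$, and by (S) there are $\varphi_n\in\Omega$ with

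$$\varphi_n(a_n)-1/n\le\sigma_V(\varphi_n)\le\sigma_A(\varphi_n).$$

In particular, $\varphi_n\in D_A$. For each $a\in A$ there is $\eta>0$ with $a-\eta e\in V$, and then

$$\varphi_n(a)-\eta\ge\sigma_V(\varphi_n)\ge\sigma_A(\varphi_n)-1/n\qquad\text{for all }n.$$

This contradicts (R). Hence (2.2) holds with $\tau=\varepsilon$, and Lemma 2.5 applies. □

**Corollary 5.2.** *Let $Y$ be separable, $A$ proper and $A+K$ convex. The rule is exact at $A$ in $\mathcal C$ if and only if $D_A$ is weak\* closed, the restriction of $\sigma_A$ to $D_A$ is weak\* continuous, and every $\varphi\in D_A$ attains its infimum on $A$.*

*Proof.* Here $\Omega$ is compact and metrizable. If the three conditions hold, we obtain (R) by passing to a convergent subsequence and taking a minimizer of its limit.

Conversely, (R) gives attainment. Let $\varphi_n\in D_A$ converge to $\varphi$. By (R), every subsequence has a further subsequence along which $\sigma_A(\varphi_n)\to\varphi(a)$ for some $a\in A$. Since $\sigma_A(\varphi_n)\le\varphi_n(a')$ for all $a'\in A$, we get $\varphi(a)=\sigma_A(\varphi)$. Thus $\varphi\in D_A$ and $\sigma_A(\varphi_n)\to\sigma_A(\varphi)$. □

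**Example 5.3.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$, so that $\Omega=\{(p,1-p):0\le p\le1\}$. All three possibilities occur in $\mathcal C$.

- If $A$ is compact and convex, the rule is exact by Corollary 5.2.
- If $A=\{y\in\mathbb R^2_+:y_1y_2\ge1\}$, then $\sigma_A=2\sqrt{p(1-p)}$, and the infimum is not attained for $p=0$. The rule holds with every positive loss and is not exact.
- If $A=\{y:y_2\ge y_1^2\}$, then $\sigma_A=-p^2/(4(1-p))$ for $p<1$. The rule fails with every loss.

## 6. Conclusions

In separable spaces, and apart from the trivial case $A+K=Y$, the strong minimum in the theorem of Lalitha and Dhingra cannot be replaced by any weaker condition on the value at the solution. In some nonseparable spaces it can. Convexlikeness of order $k$ allows one point to be replaced by $k$ points, and for all other values the worst loss is the covering radius $r_k(A)$. Full convexity removes the dependence on $k$, but an exact rule still requires condition (R). Our arguments use interior points of both cones and the lower set relation throughout, and we have not treated cones with empty interior or other set relations.
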